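\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Succinct Boolean Matrix-Vector Multiplication\\
in $n^{3/2}/2^{\Omega(\sqrt{\lg n})}$ Cell Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Kamma and Larsen [STOC'18] showed that an $n\times n$ Boolean
matrix can be preprocessed so that its Boolean product with a query vector is
found with $\Ot(n^{3/2})$ cell probes. They also proved this near-optimal for
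data structures that keep the matrix as it is and add $\Ot(n^{3/2})$ bits. To
our knowledge, for logarithmic word size, no saving beyond a polylogarithmic
factor was known even with arbitrary polynomial space. We obtain such a saving.
For every constant $\eps>0$ we give a randomized data structure that adds
$n^{3/2+\eps}$ bits to the matrix and answers any query, with probability at
least $1-1/n$, by reading $n^{3/2}/2^{\Omega(\sqrt{\lg n})}$ bits. A
superpolylogarithmic saving is already possible with $n^{3/2+o(1)}$ added bits.
For query vectors with at most $n^{1-\alpha}$ ones, where $0<\alpha\le1/2$ is a
constant, the saving is polynomial: $n^{3/2-\Omega(\alpha)}$ probes and
$n^{3/2+\alpha/2}$ added bits suffice. All bounds are for worst-case matrices
in the cell probe model, where computation is not charged.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In the Boolean matrix-vector problem, a matrix $M\in\{0,1\}^{n\times n}$ is
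preprocessed into a data structure. A query is a vector $v\in\{0,1\}^n$, and its
answer is the product $Mv$ over the Boolean semiring. The problem owes much of
its importance to the \emph{Online Matrix-Vector (OMV)} conjecture of Henzinger
\emph{et al.}~\cite{HKNS15}, which predicts query time $n^{2-o(1)}$ after
polynomial time preprocessing and underlies many conditional lower bounds.

Unconditional lower bounds are usually sought in the cell probe
model~\cite{Yao81}, where memory consists of $w$-bit cells and only memory
accesses are counted. There the problem is much easier than the conjecture
suggests. Larsen and Williams~\cite{LW17} achieved $O(n^{7/4}/\sqrt w)$ probes.
Chakraborty, Kamma and Larsen~\cite{CKL18} lowered this to
$O(n^{3/2}\sqrt w\lg n)$ with a randomized query algorithm, and asked for the
true cell probe complexity of the problem.

\paragraph{Succinct Data Structures.}
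Both of these data structures are \emph{systematic}: they leave $M$ in read-only
memory and add $r=o(n^2)$ bits, called the \emph{redundancy}. The one
in~\cite{CKL18} has $r=\Ot(n^{3/2})$ for $w=\Theta(\lg n)$. The same paper proves
that, for $n\le r\le n^2/4$, a systematic data structure with error probability
$1/n$ must read $t=\Omega(n^3/r)$ entries of $M$. This settles the case
$r=\Ot(n^{3/2})$, but leaves open whether more redundancy helps.

\paragraph{The Barrier at $n^{3/2}$.}
Roughly speaking, the known data structures store $k$ submatrices with few ones,
such that a query is left with about $n^2/k$ entries to check. Naming a
submatrix takes $2n$ bits, so a query costs about $kn+n^2/k\ge n^{3/2}$. A better
choice of submatrices cannot change this. By the lower bound above, \emph{any}
query algorithm that reads all of the redundancy reads $\Omega(n^{3/2})$ bits in
total. A faster one must store more than it can afford to read, and must locate
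the part that matters for the query at hand.

\paragraph{Related Work.}
Later work on systematic data structures has concentrated on lower
bounds~\cite{NR20,GHLPY26}. Algorithms that also pay for computation have been
improved for matrices of small VC-dimension~\cite{ABM25} and for variants of OMV
with hints~\cite{AV26}. The methods of Kelley and Meka~\cite{KM23,KLM24} have
given superpolylogarithmic savings over $n^3$ for combinatorial Boolean matrix
multiplication~\cite{AFKLM24,CLW26}, and one step of our proof uses a theorem of
Kelley and Lyu~\cite{KL25} from that line of work. For general matrices and
$w=\Theta(\lg n)$, we know of no earlier polynomial space data structure that
beats $n^{3/2}$ probes by more than a polylogarithmic factor.

\subsection{Our Results}
Our main result is a systematic succinct data structure that passes the barrier.
We charge for every \emph{bit} that is read, whether from $M$ or from the
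redundancy, so the bounds hold for every word size.

\begin{theorem}
\label{thm:main}
There are constants $c,C>0$ such that the following holds for all large $n$ and
all $d$ with $\lg\lg n\le d\le c\sqrt{\lg n}$. Every $M\in\{0,1\}^{n\times n}$ has
a systematic data structure with redundancy $r\le n^{3/2}\,2^{Cd^2}$ from which a
randomized query algorithm, given any $v\in\{0,1\}^n$, computes the Boolean
product $Mv$ with probability at least $1-1/n$ by probing
$t\le n^{3/2}\,2^{-d}$ bits.
\end{theorem}

For a constant $0<\eps<1/2$, taking $d=\Theta(\sqrt{\eps\lg n})$ gives
$r\le n^{3/2+\eps}$ and $t=n^{3/2}/2^{\Omega(\sqrt{\lg n})}$. Some growth in the
redundancy is unavoidable, since $t\le n^{3/2}2^{-d}$ forces
$r=\Omega(n^{3/2}2^d)$ by~\cite{CKL18}. Taking $d=(\lg n)^{1/3}$ saves more than
any polylogarithmic factor while keeping $tr=n^{3+o(1)}$.

For general queries the saving is subpolynomial. If the query vector is somewhat
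sparse, we improve the exponent.

\begin{theorem}
\label{thm:sparse}
There is a constant $c>0$ such that the following holds for every fixed
$0<\alpha\le1/2$ and all large $n$. Every $M\in\{0,1\}^{n\times n}$ has a systematic
data structure with redundancy at most $n^{3/2+\alpha/2}$ from which a randomized
query algorithm, given any $v$ with at most $n^{1-\alpha}$ ones, computes the
Boolean product $Mv$ with probability at least $1-1/n$ by probing at most
$n^{3/2-c\alpha}$ bits.
\end{theorem}

For comparison, reading the columns selected by such a vector may take
$n^{2-\alpha}\ge n^{3/2}$ bit probes. We have not optimized the constants. Both
data structures rely on free computation, so they have no bearing on the OMV
conjecture for the word-RAM.

\paragraph{Techniques.}
Both theorems come from a reduction of arbitrary matrices to sparse ones
(Proposition~\ref{prop:reduction}). To save a factor $g$, we store
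$k=g^{O(1)}\sqrt n$ all-zero submatrices. Let $A_i\subseteq[k]$ list those that use
row $i$, and $B_j\subseteq[k]$ those that use column $j$. If $A_i$ meets $B_j$, then
$M_{(i,j)}=0$. A query cannot read these labels in full, so we choose the
submatrices in such a way that most entries it needs can be certified by two
cheaper means. A label bit that is useful for many entries of the query is read
directly. The other useful bits fall into nearly disjoint groups, and we show that
only $\Ot(\sqrt n/g)$ bits per label are needed to estimate how the label meets
such groups. The estimates fail on a set of $g^{O(1)}n^{3/2}$ entries, which does
not depend on the query. We store this set in lists, arranged so that a query
needs only a small part of it. For sparse $v$, one list per column will do. For
general $v$, the lists come from~\cite{KL25}.

\section{Preliminaries}
\label{sec:prelims}
\paragraph{Notation.}
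We write $[k]=\{1,\dots,k\}$ and $\lg=\log_2$, and $\one_S$ is the indicator vector
of $S$. We assume that $n$ is large, and $\Ot(\cdot)$ hides a factor
$\lg^{O(1)}n$ with an absolute exponent. A \emph{pair} is an element of $[n]^2$; it
is a \emph{zero} or a \emph{one} according to its entry in $M$. A
\emph{rectangle} is a set $U\times V\subseteq[n]^2$. For $G\subseteq[n]^2$ we put
$G[U,V]=G\cap(U\times V)$, and we also view $G$ as a bipartite graph on rows and
columns.

An algorithm \emph{resolves} a set $S$ of pairs if it finds a superset of $S$
together with the values of $M$ on that superset. It need not know $S$ itself.
Whenever we show that an object exists given some data, we take the first such
object in a fixed order. An algorithm that knows the data then knows the object,
at no cost in probes.

\paragraph{Thin Rectangles.}
Let $L=\lceil4\lg n\rceil$. A rectangle is \emph{thin} if it contains at most $L$
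ones in each row. Subrectangles of thin rectangles are thin.

\begin{lemma}
\label{lem:thin}
Let $V_0$ be the support of $v$. Suppose that every thin rectangle $U\times V$ with
$V\subseteq V_0$ can be resolved with $t$ probes, with probability at least
$1-n^{-2}$. Then $Mv$ can be computed with $Lt$ probes, with probability at least
$1-1/n$.
\end{lemma}
\begin{proof}
For $0\le p<L$, form $V_{p+1}$ by keeping each element of $V_p$ independently with
probability $1/2$. Let $U_p$ be the set of rows with no one in the columns $V_p$.
The probability that a given row has more than $L$ ones in $V_p$ and none in
$V_{p+1}$ is at most $n^{-4}$. Hence, except with probability $(L+1)n^{-3}$, the set
$V_L$ is empty and all rectangles $U_{p+1}\times V_p$ are thin. Then $U_L=[n]$, and
resolving $U_{p+1}\times V_p$ reveals $U_p$. After $L$ calls we know $U_0$, the set
of zero coordinates of $Mv$. We abort any call that exceeds $t$ probes. The error
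probability is at most $(L+1)n^{-3}+Ln^{-2}\le1/n$.
\end{proof}

\begin{claim}
\label{clm:zero}
If $E$ is a set of zeros in a thin rectangle, then some all-zero subrectangle
contains at least $|E|/(4L)$ pairs of $E$.
\end{claim}
\begin{proof}
Keep each column independently with probability $1/(L+1)$, and keep the rows that
have no one in a kept column. Each zero survives with probability at least
$\frac1{L+1}(1-\frac1{L+1})^L\ge\frac1{4L}$.
\end{proof}

\paragraph{Greedy Covers.}
The next lemma is a form of the covering argument of~\cite{LW17,CKL18}.

\begin{lemma}
\label{lem:cover}
For every $\mathcal R\subseteq[n]^2$ and integer $k\ge1$ there are at most $k$ all-zero
rectangles such that every thin rectangle contains at most $4L|\mathcal R|/k+Ln$
pairs of $\mathcal R$ outside their union.
\end{lemma}
\begin{proof}
While some thin rectangle has more than $4L|\mathcal R|/k$ uncovered zeros in
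$\mathcal R$, use Claim~\ref{clm:zero} to cover more than $|\mathcal R|/k$ of them.
This happens at most $k$ times. A thin rectangle has at most $Ln$ ones.
\end{proof}

Storing $\lceil\sqrt n/y\rceil$ such rectangles, reading them, and probing the
uncovered pairs gives the following.

\begin{corollary}
\label{cor:small}
Let $1\le y\le\sqrt n$ and $|\mathcal R|\le n^2/y^2$. With $O(n^{3/2}/y)$ stored bits,
an algorithm that knows $\mathcal R$ resolves $\mathcal R\cap(U\times V)$ for every thin
$U\times V$ with $\Ot(n^{3/2}/y)$ probes.
\end{corollary}

From now on $g$ is a power of two with $\lg^2n\le g\le n^{c_0}$, where $c_0>0$ is a
sufficiently small absolute constant. Apply Lemma~\ref{lem:cover} with
$\mathcal R=[n]^2$ and $k=\lceil\sqrt n/g\rceil$, and let $G$ be the set of uncovered
pairs. Then $G$ contains every one of $M$, and
\begin{equation}
\label{eq:G}
|G[U,V]|\le g^2n^{3/2}\qquad\text{for every thin rectangle }U\times V.
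\end{equation}
Every query starts by reading these rectangles, which takes $O(n^{3/2}/g)$ probes.
We therefore treat $G$ as known.

\paragraph{Containers.}
We also need a simple container lemma, in the spirit of Kleitman and
Winston~\cite{KW82} and Sapozhenko~\cite{Sap87}.

\begin{lemma}
\label{lem:container}
Let $1\le\Delta\le n$. There is a map $V\mapsto X_\Delta(V)$ from sets of columns to
sets of rows, depending only on $G$ and $\Delta$ and taking $2^{\Ot(n/\Delta)}$
values, such that for all $U$ and $V$,
\[
|G[X_\Delta(V),V]|\le4\Delta n\qquad\text{and}\qquad
|U\setminus X_\Delta(V)|\le|G[U,V]|/\Delta .
\]
\end{lemma}
\begin{proof}
Sample each element of $V$ with probability $p=\min\{1,9\ln n/\Delta\}$, and take the
rows with at most $2p\Delta$ neighbors in the sample. By Chernoff's and Markov's
inequalities, there is a sample of size at most $2pn$ for which we take all rows
with at most $\Delta$ neighbors in $V$, and no row with more than $4\Delta$. Both
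inequalities follow, and there are at most $(n+1)^{2pn}$ such samples.
\end{proof}

We write $U\mapsto Y_\Delta(U)$ for the corresponding map with rows and columns
exchanged.

\paragraph{Slice Functions.}
A \emph{slice function} on a product of three finite sets is a product of two
$\{0,1\}$-valued functions, one depending on a single coordinate and the other on
the remaining two.

\begin{theorem}[{Kelley and Lyu~\cite[Theorem 1.2]{KL25}}]
\label{thm:KL}
Let $F(i,j,s)=f_1(i,j)f_2(i,s)f_3(j,s)$, where the $f_p$ are $\{0,1\}$-valued and
$(i,j,s)$ ranges over a product $\Gamma$ of three finite sets. If $F$ has average at
most $2^{-a}$, then $F$ is pointwise at most a sum $F'$ of $2^{O(a)}\lg|\Gamma|$ slice
functions, such that $F'$ has average at most $2^{-\Omega(\sqrt a)}\lg|\Gamma|$.
\end{theorem}

\section{Upper Bounds for the Boolean Matrix-Vector Problem}
\label{sec:upper}
In this section we derive Theorems~\ref{thm:main} and~\ref{thm:sparse} from the
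following reduction, which is proved in Sections~\ref{sec:compress}
and~\ref{sec:reduction}.

\begin{proposition}
\label{prop:reduction}
There is an absolute constant $C_0\ge1$ such that every $M$ has a set $D\subseteq G$ of
at most $g^{C_0}n^{3/2}$ pairs, and a data structure of at most $g^{C_0}n^{3/2}$ bits,
with the following property. For every thin $U\times V$, an algorithm that has
resolved $D\cap(U\times V)$ can resolve $U\times V$ with $\Ot(n^{3/2}/g)$ further
probes, with probability at least $1-n^{-2}$.
\end{proposition}

It remains to store $D$. Put $z=g^{C_0+3}$. A \emph{bin family} is a family of
subsets of $[n]^2$, called bins, that depends on $M$ only through $G$. It has
\emph{width} $q$ if there are at most $qn$ bins and each pair lies in at most $q$
of them. It \emph{serves} $U\times V$ if $G[U,V]$ can be covered by bins whose sizes
sum to at most $2n^2/z$.

\begin{lemma}
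\label{lem:lists}
Given a bin family of width $1\le q\le\sqrt n/g$, there is a data structure of
$\Ot(qg^{C_0}n^{3/2})$ bits that resolves $D\cap(U\times V)$ with $\Ot(n^{3/2}/g)$
probes, for every thin $U\times V$ served by the family.
\end{lemma}
\begin{proof}
Start with $\mathcal R=\emptyset$. While some bin $B$ satisfies
$|(D\cap B)\setminus\mathcal R|>g^2|D||B|/n^2$, mark $B$ and add its pairs to
$\mathcal R$. Different steps count disjoint parts of $D$, so at the end
$|\mathcal R|\le n^2/g^2$. Store the structure of Corollary~\ref{cor:small} for
$\mathcal R$. For each bin $B$, store its mark, the list of pairs in
$(D\cap B)\setminus\mathcal R$ with their values, and the address and length of this
list.

A query reads all marks, addresses and lengths, which is $\Ot(qn)$ bits. It now
knows $\mathcal R$, and resolves $\mathcal R\cap(U\times V)$. It then reads the lists of
the bins that cover $G[U,V]$. These hold at most $2g^2|D|/z\le2n^{3/2}/g$ items,
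including every pair of $D\cap(U\times V)$ outside $\mathcal R$.
\end{proof}

\begin{lemma}
\label{lem:bins}
There is a constant $c_1>0$ such that if $\lg g\le c_1\sqrt{\lg n}$, then some bin
family of width $2^{O(\lg^2g)}\le\sqrt n/g$ serves every thin rectangle.
\end{lemma}
\begin{proof}
Let $a=C_1\lg^2z$ for a large constant $C_1$, and let $\delta=2^{-a}$. For $c_1$ small
enough, every quantity $2^{O(a)}$ below is at most $n^{1/10}$. In particular,
\eqref{eq:G} gives $|G[U,V]|\le\delta^3n^2$ for thin $U\times V$. Put
$X=X_{\delta^2n}(V)$ and $Y=Y_{\delta n/4}(X)$. By Lemma~\ref{lem:container},
\[
|U\setminus X|\le\delta n,\qquad|V\setminus Y|\le16\delta n,\qquad
|G[X,Y]|\le\delta n^2 .
\]
We make every full row and every full column a bin. The part of $U\times V$ outside
$X\times Y$ is then covered by bins of total size at most $17\delta n^2\le n^2/z$. Let
$\mathcal Z$ be the set of all rectangles $X\times Y$ with $|G[X,Y]|\le\delta n^2$ whose
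sides lie in the ranges of the two maps. It depends only on $G$, and
$\lg|\mathcal Z|=\Ot(\delta^{-2})=2^{O(a)}$.

A \emph{scheme} is a list of at most $n$ sets, each a set of pairs, of rows, or of
columns. Its bins are its sets of pairs, the sets $I\times\{j\}$ for each of its row
sets $I$ and each $j\in[n]$, and the sets $\{i\}\times J$ for each of its column sets
$J$ and each $i\in[n]$. It \emph{handles} $X\times Y$ if $G[X,Y]$ can be covered by
its bins with total size at most $n^2/z$. We show that for every nonempty
$\mathcal Z'\subseteq\mathcal Z$, some scheme with $2^{O(a)}$ sets handles at least a
quarter of $\mathcal Z'$. The bins of $O(1+\lg|\mathcal Z|)$ such schemes then complete
a family of width $2^{O(a)}$, as required.

Because of the factor $\lg|\Gamma|$ in Theorem~\ref{thm:KL}, we first pass to a sample.
Draw $X_s\times Y_s\in\mathcal Z'$ uniformly and independently for $s\in[n^5]$. A scheme
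that handles less than a quarter of $\mathcal Z'$ handles half of the sample with
probability at most $e^{-n^5/8}$. There are at most $2^{n^4}$ schemes, so we can fix a
sample for which this happens to none of them.

The function
\[
F(i,j,s)=\one_G(i,j)\,\one_{X_s}(i)\,\one_{Y_s}(j)
\]
on $[n]\times[n]\times[n^5]$ has average at most $2^{-a}$. Since $z\ge\lg n$ and $C_1$ is
large, Theorem~\ref{thm:KL} gives a sum $F'\ge F$ of $2^{O(a)}$ slice functions with
average at most $1/(2z)$. Each slice function has a factor that does not involve
$s$, and we let the supports of these factors form the scheme. For fixed $s$, the
support of each slice function is a disjoint union of bins. Hence $G[X_s,Y_s]$ is
covered by bins of total size $\sum_{i,j}F'(i,j,s)$. By Markov's inequality this is
at most $n^2/z$ for at least half of the indices $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
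Let $g=2^{\lceil C_2d\rceil}$ for a large constant $C_2\ge2$, and take $c$ small enough
for Lemma~\ref{lem:bins} to apply. That lemma, Lemma~\ref{lem:lists} and
Proposition~\ref{prop:reduction} give a data structure of $n^{3/2}2^{O(d^2)}$ bits
that resolves any thin rectangle with $\Ot(n^{3/2}/g)$ probes, with probability at
least $1-n^{-2}$. By Lemma~\ref{lem:thin}, it computes $Mv$ with $\Ot(n^{3/2}/g)$
probes. As $2^d\ge\lg n$, this is at most $n^{3/2}2^{-d}$ for $C_2$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $c'=\min\{c_0,1/(3C_0+9)\}$, and let $g$ be the largest power of two not exceeding
$n^{c'\alpha}$, so that $z\le n^{\alpha/3}$. The $n$ full columns form a bin family of
width $1$ that serves every $U\times V$ with $|V|\le n^{1-\alpha}$. Now
Lemma~\ref{lem:lists}, Proposition~\ref{prop:reduction} and Lemma~\ref{lem:thin}
give redundancy $\Ot(n^{3/2+\alpha/3})$ and $\Ot(n^{3/2-c'\alpha})$ probes. Take
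$c=c'/2$.
\end{proof}

\paragraph{Comment on Polynomial Savings.}
Theorem~\ref{thm:KL} is the only step that limits the saving for general vectors. If
it held with $2^{-\Omega(a)}$ in place of $2^{-\Omega(\sqrt a)}$, we could take
$a=O(\lg z)$ in Lemma~\ref{lem:bins} and obtain $n^{3/2-\Omega(1)}$ probes for every
$v$. Kelley and Lyu remark that they know of no obstruction to substantially better
parameters. We leave this open.

\section{Compressing a Set Against Nearly Disjoint Tests}
\label{sec:compress}
This section provides the compression used in the reduction. Let $k\le n$ and let
$b,\lambda,\ell$ be positive integers. A \emph{$(b,\lambda,\ell)$-system} gives each
index $j\in[n]$ a possibly empty family of at most $n^2$ subsets of $[k]$, called its
\emph{tests}, such that
\begin{itemize}
\item every test has at most $b$ elements, and
\item for every test $S$, at most $\ell$ indices have a test that shares more than
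$\lambda$ elements with $S$.
\end{itemize}
Fix $0<\eps\le1$. An index \emph{separates} $A,A'\subseteq[k]$ if it has a test $S$ with
$\bigl||S\cap A|-|S\cap A'|\bigr|>\eps b$.

\begin{lemma}
\label{lem:code}
Let $\rho=(\lambda/b)^{1/4}$ and $N=kb\ell$, and assume $\rho\le\eps^2/\lg^4n$. Every
$(b,\lambda,\ell)$-system has a codebook $\mathcal C\subseteq2^{[k]}$ with
\[
\lg|\mathcal C|=\Ot\Bigl(1+\frac{\rho k}{\eps^2b}\Bigr)
\]
such that every $A\subseteq[k]$ is separated from some member of $\mathcal C$ by at most
$4N$ indices.
\end{lemma}

The factor $\rho$ is what matters. Without the condition on overlaps, the tests
could be many copies of $k/b$ disjoint sets, and $k/b$ bits would be necessary.

The proof is an energy argument of the kind used for weak
regularity~\cite{FK99,TTV09}, in which each step is taken from a small net. To build
the net we identify an average of tests by its overlaps with all other tests. This
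step is modeled on Sapozhenko's approximations~\cite{Sap87} and on the duality of
entropy numbers in Hilbert space~\cite{TJ87}.

\paragraph{A Net for Averages of Tests.}
Put $\gamma=\eps/(4\lg n)$. The assumption gives $\rho\le16\gamma^2/\lg^2n$ and
$b\ge\eps^{-8}\lg^{16}n$. A \emph{load} is a vector
$\omega=\frac1N\sum_{S\in\mathcal N}\one_S\in[0,1]^k$, where $\mathcal N$ is a list of
$N$ tests from distinct indices. Every load satisfies
\begin{equation}
\label{eq:load}
\|\omega\|_1\le b\qquad\text{and}\qquad
\|\omega\|_2^2=\frac1{N^2}\sum_{S,S'\in\mathcal N}|S\cap S'|
\le\lambda+\frac{b\ell}N\le2\lambda .
\end{equation}
A \emph{scale} is a number $\tau=2^{-p}$ with $p\in\{0,\dots,\lceil\lg k\rceil\}$. Let
$\beta_\tau(y)=\min\{y,\tau\}-\min\{y,\tau/2\}$, applied to vectors coordinatewise. This
function is $1$-Lipschitz, takes values in $[0,\tau/2]$, and vanishes for $y\le\tau/2$.

\begin{claim}
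\label{clm:net}
For every scale $\tau\le\rho$, the loads can be split into $n^{O(\rho/\tau)}$ classes
such that $\|\beta_\tau(\omega)-\beta_\tau(\omega')\|_1\le\gamma b/2$ for all
$\omega,\omega'$ in the same class.
\end{claim}
\begin{proof}
Let $m=\lceil\rho/\tau\rceil$, so $m\le2\rho/\tau\le k$. Fix a load $\omega$ and its list
$\mathcal N$. The union $W$ of $m$ independent uniform tests from $\mathcal N$ misses a
given coordinate $s$ with $\omega(s)>2\ln n/m$ with probability at most $n^{-2}$. Fix
$m$ tests for which no such coordinate is missed. Let $\bar\omega$ be $\omega$ with the
coordinates in $W$ set to zero.

Define $\kappa(S,S')=\min\{\lambda,|(S\cap S')\setminus W|\}$. For any test $S$ of the
system, let $\mu_S$ be the average of $\kappa(S,S')$ over $S'\in\mathcal N$. The
truncation at $\lambda$ affects at most $\ell$ terms, so
\[
0\le\ip{\bar\omega}{\one_S}-\mu_S\le\frac{b\ell}N\le\frac1m
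\qquad\text{and}\qquad\mu_S\le\frac{2b\ln n}m .
\]
Draw $m$ further tests $S'$ from $\mathcal N$, and let $\hat\mu_S$ be the average of
$\kappa(S,S')$ over them. Each term lies in $[0,\lambda]$ and has variance at most
$\lambda\mu_S$. By Bernstein's inequality and a union bound over the at most $n^3$
tests, some draw satisfies
$|\hat\mu_S-\mu_S|=O(\sqrt{\lambda\mu_S\lg n/m}+\lambda\lg n/m)$ for all $S$. For this
draw and all $S$,
\[
|\hat\mu_S-\ip{\bar\omega}{\one_S}|\le\eta,\qquad\text{where}\quad
\eta=O\bigl(\sqrt{\lambda b}\,\lg n/m\bigr)=O(\rho\tau b\lg n).
\]
We classify $\omega$ by the sequence of $2m$ chosen tests. There are at most $n^{6m}$
classes.

Loads $\omega,\omega'$ in one class have the same $W$ and the same estimates $\hat\mu_S$.
Thus $|\ip{\bar\omega-\bar\omega'}{\one_S}|\le2\eta$ for every test $S$. Since $\omega$ and
$\omega'$ are themselves averages of tests,
\[
\|\bar\omega-\bar\omega'\|_2^2=\ip{\bar\omega-\bar\omega'}{\omega-\omega'}\le4\eta .
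\]
By~\eqref{eq:load}, each of $\beta_\tau(\omega)$ and $\beta_\tau(\omega')$ has at most
$2b/\tau$ nonzero coordinates. Using $|W|\le mb$, and Cauchy--Schwarz outside $W$, we get
\[
\|\beta_\tau(\omega)-\beta_\tau(\omega')\|_1
\le\frac{mb\tau}2+\sqrt{\frac{4b}\tau\cdot4\eta}
\le\rho b+O\bigl(b\sqrt{\rho\lg n}\bigr)\le\frac{\gamma b}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fix a representative of each class in Claim~\ref{clm:net}. Given $A$, we maintain a
vector $\phi\in[0,1]^k$, initially zero. Call an index \emph{bad} if it has a test $S$
with $|\ip{\one_A-\phi}{\one_S}|>\eps b/2$. While at least $2N$ indices are bad, we
perform the following step.

There are $N$ bad indices whose tests err with the same sign $\sigma$. They give a load
$\omega$ with $\sigma\ip{\one_A-\phi}\omega>\eps b/2$. The sum of $\beta_\tau(\omega)$ over
all scales differs from $\omega$ by at most $1/2$ in the $1$-norm, and there are at most
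$\lg n+2$ scales. Hence some scale $\tau$ has
$\sigma\ip{\one_A-\phi}{\beta_\tau(\omega)}\ge\gamma b$. As $\beta_\tau(y)\le2y^2/\tau$,
it follows from~\eqref{eq:load} that $\gamma b\le4\lambda/\tau$. Therefore
$\tau\le4\rho^4/\gamma\le\rho$, and Claim~\ref{clm:net} applies. Let $\omega'$ represent
the class of $\omega$, and put $\psi=\beta_\tau(\omega')$. Then
\[
\sigma\ip{\one_A-\phi}\psi\ge\gamma b/2\qquad\text{and}\qquad\|\psi\|_2^2\le\tau b .
\]
Replace $\phi$ by $\phi+\sigma\gamma\psi/(2\tau)$, and clip its coordinates to $[0,1]$.
This lowers $\|\one_A-\phi\|_2^2$ by at least $\gamma^2b/(4\tau)$.

Initially $\|\one_A-\phi\|_2^2\le k$. So the process stops, and the sum of $1/\tau$ over
its steps is at most $4k/(\gamma^2b)$. A step is specified by its sign, scale and class,
using $O((\rho/\tau)\lg n)$ bits. The final $\phi$ is therefore specified by
$O(1+\rho k\lg n/(\gamma^2b))$ bits. For each possible final $\phi$, put into $\mathcal C$
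one set that leads to it. An index that separates two sets with the same final $\phi$ is
bad for one of them, so there are at most $4N$ such indices.
\end{proof}

Our query algorithm will know the tests of only a few indices. The next corollary
shows that this is enough.

\begin{corollary}
\label{cor:pool}
Consider $n$ systems with the parameters of Lemma~\ref{lem:code}, and let $p\ge1$. There
is a \emph{pool} $P$ of at most $2n/p$ indices with the following property. Each system
has a codebook of the size given in Lemma~\ref{lem:code}, determined by its tests at the
indices in $P$, such that every $A\subseteq[k]$ is separated from some codeword by at most
$8pN$ indices of $[n]$.
\end{corollary}
\begin{proof}
Put each index in $P$ independently with probability $1/p$. If more than $8pN$ indices
separate $A$ from $A'$ in a given system, then by Chernoff's inequality more than $4N$ of
them lie in $P$, except with probability $e^{-N}$. There are $n4^k$ choices of the system
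and the two sets, and $n4^ke^{-N}<1/2$. So some $P$ with $|P|\le2n/p$ works for all
choices. Apply Lemma~\ref{lem:code} after deleting the tests of the indices outside $P$.
\end{proof}

\section{Reduction to a Sparse Set of Entries}
\label{sec:reduction}
This section proves Proposition~\ref{prop:reduction}. We first place the query inside
rectangles with short descriptions, and then give a data structure for such rectangles.

\paragraph{Splitting the Query.}
A family $\mathcal F$ of rectangles is \emph{$x$-tame} if $\lg|\mathcal F|\le n/x^{1000}$
and each member contains at most $xn^{3/2}$ pairs of $G$. Let $y_0=g^2$ and
$y_{p+1}=y_p^{2000}$ for $p=0,1,2$. We take $c_0$ so small that $y_3^{1000}\le n^{1/4}$.

\begin{lemma}
\label{lem:split}
There are families $\mathcal F_0,\dots,\mathcal F_3$, determined by $G$, such that
$\mathcal F_p$ is $y_p$-tame and every thin rectangle is covered by four rectangles, one
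from each family.
\end{lemma}
\begin{proof}
By~\eqref{eq:G}, it suffices to cover every $U\times V$ with $|G[U,V]|\le y_0n^{3/2}$. Let
$\Delta_p=y_p\sqrt n/4$, and put
\[
X=X_{\Delta_2}(V),\qquad U'=U\setminus X,\qquad
Y=Y_{\Delta_3}(X),\qquad Y'=Y_{\Delta_1}(U').
\]
Lemma~\ref{lem:container} gives $|G[X,V]|\le y_2n^{3/2}$, and
\[
|U'|\le4y_0n/y_2,\qquad|V\setminus Y'|\le4y_0n/y_1,\qquad|V\setminus Y|\le4y_2n/y_3 .
\]
The four rectangles, numbered $0$ to $3$, are
\[
U'\times(V\setminus Y'),\qquad U'\times Y',\qquad X\times(V\setminus Y),\qquad X\times Y .
\]
They cover $U\times V$, and rectangle $p$ has at most $y_pn^{3/2}$ pairs of $G$. Each of
$X,Y,Y'$ is specified by $\Ot(\sqrt n)$ bits, and the other sides can be listed element
by element. So rectangle $p$ is specified by $\Ot(\sqrt n+y_pn/y_{p+1})$ bits if $p\le2$,
and by $\Ot(\sqrt n)$ bits if $p=3$. In each case this is at most $n/y_p^{1000}$. Let
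$\mathcal F_p$ consist of all rectangles that arise as number $p$.
\end{proof}

Until the final proof, fix $x=y_p$ and $\mathcal F=\mathcal F_p$ for one value of $p$. We
show how to resolve a thin rectangle $U\times V$ contained in some
$X\times Y\in\mathcal F$. Our parameters are
\[
h=x^{800},\quad H=x^{860},\quad\Lambda=x^5H,\quad
\ell_0=x^2\Lambda,\quad\ell_1=2H^2\ell_0,\quad\ell=H\ell_1,\quad
k=\lfloor x^2H\sqrt n\rfloor .
\]
Note that $\Lambda\le n$ and $k\le n$.

\paragraph{Preprocessing.}
We choose all-zero rectangles $U_s\times V_s$, for $s=1,2,\dots$, each inside some
$X_s\times Y_s\in\mathcal F$. For each $e\in G$ we maintain two sets of steps
$Z_e\subseteq T_e$. The set $T_e$ holds the first $\Lambda$ steps with
$e\in X_s\times Y_s$, or all of them if there are fewer. The query algorithm will know it.
The set $Z_e$ holds some of the steps with $e\in U_s\times V_s$, and the query algorithm
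will not know it.

The \emph{row-mates} of $e$ are the pairs of $G$ in its row, and its \emph{column-mates}
are those in its column. Given $Q=G[X,Y]$, a pair $e\in Q$ is \emph{ready for $Q$} if at
least one of the following holds.
\begin{enumerate}
\item[(R0)] $|T_e|=\Lambda$. Such a pair is called \emph{full}.
\item[(R1)] Some $s\in Z_e$ lies in $T_{e'}$ for at least $\ell_0$ row-mates $e'\in Q$, and
also for at least $\ell_0$ column-mates $e'\in Q$.
\item[(R2)] We have $|Z_e\cap T_{e'}|\ge h$ for at least $\ell_1$ row-mates $e'\in Q$, or
for at least $\ell_1$ column-mates $e'\in Q$.
\item[(R3)] $|Z_e|=H$.
\end{enumerate}
Algorithm~\ref{alg:pre} adds rectangles until, in every possible query, few zeros of $G$
fail to be ready. Its choice of $U_s\times V_s$ is possible by Claim~\ref{clm:zero},
because $x\ge4L$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE set $s\leftarrow0$, and $T_e\leftarrow\emptyset$, $Z_e\leftarrow\emptyset$ for all
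$e\in G$.
\WHILE{there are $X\times Y\in\mathcal F$ and a thin $U\times V\subseteq X\times Y$ such that
more than $n^{3/2}/x$ zeros in $G[U,V]$ are not ready for $G[X,Y]$}
\STATE let $E$ be the set of these zeros; set $s\leftarrow s+1$ and
$X_s\times Y_s\leftarrow X\times Y$.
\STATE choose an all-zero $U_s\times V_s\subseteq U\times V$ with at least $n^{3/2}/x^2$
pairs of $E$.
\STATE add $s$ to $Z_e$ for all $e\in E\cap(U_s\times V_s)$.
\STATE add $s$ to $T_e$ for all $e\in G[X_s,Y_s]$ that are not full.
\ENDWHILE
\end{algorithmic}
\caption{Choosing the rectangles}
\label{alg:pre}
\end{algorithm}

By (R3), no $Z_e$ grows beyond $H$ elements. Each step adds at least $n^{3/2}/x^2$
elements to these sets, so there are at most $k$ steps. Each step adds at most $xn^{3/2}$
elements to the sets $T_e$, so at most $kxn^{3/2}/\Lambda\le n^2/x^2$ pairs become full.
From now on $T_e$ and $Z_e$ denote the final sets. Define the \emph{labels}
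\[
A_i=\{s:i\in U_s\}\subseteq[k]\qquad\text{and}\qquad B_j=\{s:j\in V_s\}\subseteq[k].
\]
For $e=(i,j)\in G$ we have $Z_e\subseteq T_e\cap A_i\cap B_j$, and $e$ is a zero whenever
$A_i\cap B_j\ne\emptyset$.

A set $K\subseteq[k]$ is \emph{$\lambda$-spread} in a row or column if
$|K\cap T_{e'}|\le\lambda$ for all but at most $\ell$ of the pairs $e'\in G$ in that row or
column. Subsets of a $\lambda$-spread set are $\lambda$-spread. The purpose of (R1) and (R2)
is to force the sets $Z_e$ to be spread.

\begin{lemma}
\label{lem:spread}
Let $e=(i,j)\in G$.
\begin{enumerate}
\item[(a)] The set $Z_e$ is $h$-spread in row $i$ and in column $j$.
\item[(b)] For all but at most $H^2\ell_0$ row-mates $e'$ of $e$, the set $Z_e\cap T_{e'}$ is
$1$-spread in column $j$. The same holds with rows and columns exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two facts. If $s\in T_{e'}$, then $e'\in G[X_s,Y_s]$. If $s\in Z_e$, then $e$ was not
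ready for $G[X_s,Y_s]$ just before step $s$.

For (a), charge each row-mate $e'$ with $|Z_e\cap T_{e'}|>h$ to the largest element $s$ of
this intersection. Just before step $s$, the intersection already had at least $h$
elements. Since (R2) failed at that time, fewer than $\ell_1$ row-mates are charged to $s$.
So at most $H\ell_1=\ell$ are charged in total. Columns are symmetric.

For (b), call two steps $s'<s$ of $Z_e$ \emph{row-linked} if at least $\ell_0$ row-mates
$e'$ have $s,s'\in T_{e'}$, and define \emph{column-linked} in the same way. Two steps cannot
be linked in both ways, for then $s'$ would have witnessed (R1) just before step $s$. At most
$H^2\ell_0$ row-mates $e'$ have in $T_{e'}$ two steps of $Z_e$ that are not row-linked. For
any other row-mate $e'$, every two steps of $Z_e\cap T_{e'}$ are row-linked, and so are not
column-linked. Hence at most $H^2\ell_0\le\ell$ column-mates $e''$ have two of these steps in
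$T_{e''}$.
\end{proof}

\paragraph{Blocks.}
We replace the unknown sets $Z_e$ by sets that the query algorithm can compute. For each
$e=(i,j)\in G$, fix three families of subsets of $T_e$, called \emph{blocks}. Each is a
maximal family of pairwise disjoint sets of the stated kind:
\begin{itemize}
\item $\mathcal K_e$: sets of size $H/2$ that are $h$-spread in row $i$ and in column $j$;
\item $\mathcal K_e^{\rm col}$: sets of size $h/2$ that are $1$-spread in column $j$;
\item $\mathcal K_e^{\rm row}$: sets of size $h/2$ that are $1$-spread in row $i$.
\end{itemize}
These families are determined by $G$ and the rectangles $X_s\times Y_s$. For a block size
$b$, put $\theta_b=b^2/(4\Lambda)$.

\begin{claim}
\label{clm:block}
Consider one of the three families, with block size $b$. If $Z\subseteq T_e$ has the spread
property of that family and $|Z|\ge2b$, then some block of the family contains more than
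$4\theta_b$ elements of $Z$.
\end{claim}
\begin{proof}
By maximality, fewer than $b$ elements of $Z$ lie outside the blocks. So more than $b$ lie
inside, and there are at most $\Lambda/b$ blocks.
\end{proof}

\paragraph{Compressing the Labels.}
We apply Corollary~\ref{cor:pool} four times, in the order of the table below, to replace
labels by codewords. When the labels $A_i$ are compressed, row $i$ has its own system, whose
indices are the columns $j$. When the labels $B_j$ are compressed, the roles are exchanged.
The table lists the tests belonging to $e=(i,j)\in G$. Pairs outside $G$ have no tests.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|l|c}
label & codeword & tests of $e=(i,j)$ & $(b,\lambda)$\\ \hline
$A_i$ & $A_i'$ & $K\cap B_j$, for $K\in\mathcal K_e$ & $(H/2,h)$\\
$B_j$ & $B_j'$ & $K\cap A_i'$, for $K\in\mathcal K_e$ & $(H/2,h)$\\
$A_i$ & $A_i''$ & $K\cap T_{e'}\cap B_j$, for $K\in\mathcal K_e^{\rm row}$ and column-mates
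$e'$ & $(h/2,1)$\\
$B_j$ & $B_j''$ & $K\cap T_{e'}\cap A_i$, for $K\in\mathcal K_e^{\rm col}$ and row-mates
$e'$ & $(h/2,1)$
\end{tabular}
\end{center}
A pair $e$ has at most $n^2$ tests in each line. Each lies in $T_e$, and in a block that is
$\lambda$-spread in the row or column being compressed. So these are
$(b,\lambda,\ell)$-systems.

We take $\eps=b/(4\Lambda)$, so that $\eps b=\theta_b$. In the first two lines,
$\rho=O(x^{-15})$, $\eps=x^{-5}/8$ and $k/b\le2x^2\sqrt n$. In the last two,
$\rho=O(x^{-200})$, $\eps=x^{-65}/8$ and $k/b\le2x^{62}\sqrt n$. As $x\ge\lg^2n$, the
condition $\rho\le\eps^2/\lg^4n$ holds in both cases. The quantity $\rho k/(\eps^2b)$ is
$O(\sqrt n/x^3)$ in the first case and $O(\sqrt n/x^8)$ in the second. Thus each codeword is
named by $\Ot(\sqrt n/x)$ bits.

We use pools of at most $2n/(x^3H)$ indices. Let $D_{\mathcal F}\subseteq G$ be the set of
pairs that have a test, in one of the four lines, on which the counts for the label and its
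codeword differ by more than $\theta_b$. By Corollary~\ref{cor:pool},
\begin{equation}
\label{eq:D}
|D_{\mathcal F}|\le4n\cdot8x^3H\cdot kH\ell=x^{O(1)}n^{3/2}.
\end{equation}

The data structure stores all labels as bit vectors, in $2nk$ bits, and the structure of
Corollary~\ref{cor:small} for the set of full pairs. It also stores a \emph{header}, which
contains the sequence of rectangles $X_s\times Y_s$, the four pools, the labels of the rows
and columns in the pools, and the names of the $4n$ codewords.

\begin{claim}
\label{clm:header}
The header has $\Ot(n^{3/2}/x)$ bits. Together with $G$, it determines all sets $T_e$, all
blocks and all codewords.
\end{claim}
\begin{proof}
The rectangles take $O(kn/x^{1000})$ bits, the pools and their labels take
$O(n+kn/(x^3H))$ bits, and the names take $\Ot(n^{3/2}/x)$ bits. The rectangles determine the
sets $T_e$ and the blocks. In lines one, three and four, the tests at a pool index depend only
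on these and on the label of that index. This determines the codebooks, and hence the
codewords. Once all $A_i'$ are known, so are the tests in line two.
\end{proof}

\paragraph{Answering Queries.}
Let $U\times V\subseteq X\times Y\in\mathcal F$ be thin, and put $Q=G[X,Y]$. The query
algorithm picks random pairs of $Q$ as \emph{centers}. For each center $e'=(i',j')$ it reads
the bits of $A_{i'}$ and $B_{j'}$ at the positions in $T_{e'}$. It then \emph{clears} a pair
$e=(i,j)\in Q$ if at least one of the following holds.
\begin{enumerate}
\item[(C1)] The bits read for the centers show that some $s$ lies in both $A_i$ and $B_j$.
\item[(C2)] Some $K\in\mathcal K_e^{\rm col}$ and some center $e'$ in row $i$ have
$|K\cap T_{e'}\cap A_i\cap B_j''|>2\theta_{h/2}$, or some $K\in\mathcal K_e^{\rm row}$ and some
center $e'$ in column $j$ have $|K\cap T_{e'}\cap A_i''\cap B_j|>2\theta_{h/2}$.
\item[(C3)] Some $K\in\mathcal K_e$ has $|K\cap A_i'\cap B_j'|>2\theta_{H/2}$.
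\end{enumerate}
All three conditions can be evaluated from the header and the bits read for the centers.
Algorithm~\ref{alg:query} gives the full procedure.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE read the header.
\STATE resolve the full pairs in $U\times V$ by Corollary~\ref{cor:small}.
\STATE make each pair of $Q$ a center independently with probability $6\ln n/\ell_0$, and read
the label bits of the centers.
\FORALL{$e\in G[U,V]$ whose value is not yet known}
\STATE if $e$ is cleared, declare it a zero; otherwise probe its entry in $M$.
\ENDFOR
\STATE declare all pairs of $U\times V$ outside $G$ to be zeros.
\end{algorithmic}
\caption{Resolving $U\times V$ once $D_{\mathcal F}\cap(U\times V)$ is resolved}
\label{alg:query}
\end{algorithm}

We first check correctness, and then count the probes.

\begin{lemma}
\label{lem:sound}
Every cleared pair outside $D_{\mathcal F}$ is a zero. Hence Algorithm~\ref{alg:query} reports
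only correct values.
\end{lemma}
\begin{proof}
Let $e=(i,j)\notin D_{\mathcal F}$. By the last two lines of the table, each count in (C2) is
within $\theta_{h/2}$ of $|K\cap T_{e'}\cap A_i\cap B_j|$. By the second line, the count in (C3)
is within $\theta_{H/2}$ of $|K\cap A_i'\cap B_j|$. By the first line, the latter is within
$\theta_{H/2}$ of $|K\cap A_i\cap B_j|$. So each of (C1), (C2) and (C3) implies
$A_i\cap B_j\ne\emptyset$. The pairs of $D_{\mathcal F}\cap(U\times V)$ are resolved beforehand,
so the loop skips them.
\end{proof}

\begin{lemma}
\label{lem:cost}
With probability at least $1-n^{-3}$, Algorithm~\ref{alg:query} makes $\Ot(n^{3/2}/x)$ probes.
\end{lemma}
\begin{proof}
The header and the full pairs cost $\Ot(n^{3/2}/x)$ probes. By Chernoff's inequality there are
$\Ot(xn^{3/2}/\ell_0)$ centers, except with probability $n^{-4}$. Each costs at most $2\Lambda$
probes, for a total of $\Ot(n^{3/2}/x)$.

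Let $e=(i,j)\in Q\setminus D_{\mathcal F}$ be ready for $Q$ and not full. We show that $e$ is
cleared with probability at least $1-2n^{-6}$. Note that a fixed set of at least $\ell_0$ pairs
of $Q$ contains a center, except with probability $n^{-6}$.

If (R1) holds with the step $s$, then, except with probability $2n^{-6}$, both a row-mate and a
column-mate $e'$ with $s\in T_{e'}$ are centers. Since $s\in A_i\cap B_j$, condition (C1) holds.

Suppose that (R2) holds, say for row-mates. By Lemma~\ref{lem:spread}(b), there are at least
$\ell_1-H^2\ell_0\ge\ell_0$ row-mates $e'\in Q$ for which $Z_e\cap T_{e'}$ has at least $h$
elements and is $1$-spread in column $j$. Except with probability $n^{-6}$, one such $e'$ is a
center. Claim~\ref{clm:block} gives $K\in\mathcal K_e^{\rm col}$ with
$|K\cap T_{e'}\cap A_i\cap B_j|>4\theta_{h/2}$. The count in (C2) differs from this by at most
$\theta_{h/2}$, so (C2) holds.

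If (R3) holds, then Lemma~\ref{lem:spread}(a) and Claim~\ref{clm:block} give
$K\in\mathcal K_e$ with $|K\cap A_i\cap B_j|>4\theta_{H/2}$. The count in (C3) differs from this by
at most $2\theta_{H/2}$, so (C3) holds.

By a union bound, except with probability $2n^{-4}$, the loop probes only pairs that are not
ready for $Q$. Since Algorithm~\ref{alg:pre} has stopped, at most $n^{3/2}/x$ of these are zeros.
Since $U\times V$ is thin, at most $Ln$ are ones.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Build the data structure above for each of $\mathcal F_0,\dots,\mathcal F_3$, and let $D$ be the
union of the four sets $D_{\mathcal F_p}$. Since $y_p=g^{O(1)}$, the total space and,
by~\eqref{eq:D}, the size of $D$ are at most $g^{C_0}n^{3/2}$ for an absolute constant $C_0$.

Given a thin $U\times V$, compute the four rectangles of Lemma~\ref{lem:split}. Their
intersections with $U\times V$ are thin, and we run Algorithm~\ref{alg:query} on each. By
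Lemma~\ref{lem:sound}, this resolves $U\times V$. By Lemma~\ref{lem:cost} and $y_p\ge g$, it takes
$\Ot(n^{3/2}/g)$ probes with probability at least $1-4n^{-3}\ge1-n^{-2}$.
\end{proof}

\end{document}
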